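# Tight Space Bounds for Testing Monotonicity and Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonne, Chen, Pires, Pitassi and Servedio recently introduced the space complexity of property testing. They determined it up to constant factors for four properties of Boolean functions. For a fifth, monotonicity, they placed it between $\Omega(\sqrt n)$ and $O(\sqrt n\log^2 n)$.

We improve both bounds and show that the answer is $\Theta(\sqrt n\log n)$ at every fixed distance $\varepsilon<1/2$, for standard and for tolerant testing. We also determine the dependence on $\varepsilon$ for standard testing. The space complexity is $\Theta\big(\frac{\sqrt n}{\varepsilon}\log(2\varepsilon\sqrt n)\big)$ down to $\varepsilon=1/\sqrt n$, and $\Theta(n)$ below that. Finally, we show that testing $k$-juntas takes $\Theta(k\log(2n/k))$ space for every $k<n$, removing the earlier restriction $k\le n^{0.99}$.

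## 1 Introduction

A property tester uses queries to tell functions that have a property from functions that are far from it. Testers are usually compared by the number of queries they make. Canonne, Chen, Pires, Pitassi and Servedio [CCPPS26] proposed comparing them by the number of bits they carry from one query to the next, with the number of queries left unrestricted.

Their main theorem gives tight bounds for linearity, symmetry, linear threshold functions (LTFs), and $k$-juntas with $k\le n^{0.99}$. For monotonicity their bounds do not match. This leaves the following question:

> *What is the space complexity of testing monotonicity, as a function of the dimension $n$ and the distance $\varepsilon$?*

### 1.1 Some motivating questions

- The monotonicity tester of [CCPPS26] uses $O(\sqrt n\log^2(n/\varepsilon)/\varepsilon^2)$ bits. One logarithm is the cost of naming a coordinate. The other is the cost of approximating the input well enough to inspect single edges. Is either one necessary?
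- The $\Omega(\sqrt n)$ lower bound is proved for a very small constant $\varepsilon$. Is testing easier at $\varepsilon=0.49$? At which $\varepsilon$ does linear space become necessary?
- Does it take more space if the tester must also accept functions that are merely close to monotone?

### 1.2 The testing framework

We use the model of [CCPPS26] without change. A tester is a randomized finite-state machine whose state determines the distribution of its next query. Its verdict is the long-run fraction of time it spends in accepting states, and its space is the logarithm of its number of states. Section 4 gives the definition.

### 1.3 Main results

Define
$$\Lambda(n,\varepsilon):=\begin{cases}\dfrac{\sqrt n}{\varepsilon}\,\log(2\varepsilon\sqrt n)&\text{if }\varepsilon\ge 1/\sqrt n,\\[2mm] n&\text{otherwise.}\end{cases}$$

**Main Theorem:** Fix any $0<\varepsilon_0<1/2$. The space complexity of each problem in Table 1 is as given in the last column.

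| Problem | [CCPPS26] | This paper |
|---|---|---|
| Monotonicity, fixed $0<\varepsilon<1/2$ | $O(\sqrt n\log^2 n)$; $\Omega(\sqrt n)$ for small $\varepsilon$ | $\Theta(\sqrt n\log n)$ (Theorems 7, 16) |
| Monotonicity, all $0<\varepsilon\le\varepsilon_0$ | $O(\sqrt n\log^2(n/\varepsilon)/\varepsilon^2)$; $\Omega(\sqrt n)$ for small $\varepsilon$ | $\Theta(\Lambda(n,\varepsilon))$ (Theorems 7, 16) |
| Tolerant monotonicity, fixed $0\le\varepsilon_1<\varepsilon_2<1/2$ | not considered | $\Theta(\sqrt n\log n)$ (Theorems 12, 16) |
| $k$-juntas, $1\le k<n$, $0<\varepsilon\le1/5$ | $\Theta(k\log n)$ for $k\le n^{0.99}$ and small constant $\varepsilon$ | $\Theta(k\log(2n/k))$ (Theorems 13, 20) |

Table 1: Space in bits. Implied constants depend only on the parameters described as fixed.

Thus exactly one of the two logarithms is necessary, the space becomes linear at $\varepsilon=\Theta(1/\sqrt n)$, and tolerance costs only a constant factor. The monotonicity bounds are the main contribution. The junta bound is a modest extension of the argument in [CCPPS26].

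### 1.4 Discussion and future work

**Queries and space.** As observed in [CCPPS26], a clock for $q$ queries can be simulated with about $\log q$ bits. So for fixed $\varepsilon<1/2$ and a small enough $c>0$, Theorem 16 shows that a clock-equipped monotonicity tester with $c\sqrt n\log n$ bits needs $n^{\Omega(\sqrt n)}$ queries. We do not know the tradeoff between this amount of space and linear space.

**Other ranges of $\varepsilon$.** Our lower bound constant degrades as $\varepsilon_0\to1/2$, and we do not determine the correct rate. We also leave open the dependence on $\varepsilon$ for LTFs.

### 1.5 Related work

The closest work is [CCPPS26]. Besides the model, we take from it a perturbation bound for Markov chains (Fact 6), the division of inputs into heavy and light points, and the idea of evaluating a low-degree approximation on a hard-coded sample. That paper announces a companion manuscript on general theory, which we have not seen.

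- **Distance to monotonicity.** Lange, Rubinfeld and Vasilyan [LRV22] and Lange and Vasilyan [LV23] approximate this distance by local correction, in time $2^{\tilde O(\sqrt n)}$ for constant error. Their concern is time rather than memory. We instead use the directed Poincaré inequality of Fei and Ferreira Pinto [FF25]. Its proof, which builds on [Fer24], studies the gradient flow of the energy that we use below.
- **Algorithmic tools.** Our tester runs Nesterov's accelerated gradient method [Nes83] in the form of [AT06, Tse08]. The behavior of such methods under errors is studied in [DGN14]. Rounding to a randomly shifted grid to make estimates repeatable is due to Saks and Zhou [SZ99].
- **Hard monotone functions.** Our hard function is a variant of Talagrand's random DNF [Tal96]. Terms of width about $\sqrt n/\varepsilon$ also appear in Black's lower bound for sample-based testing [Bla24].
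- **Statistical queries.** Dachman-Soled et al. [DFTWW15] use duality and hypercontractivity to approximate monotone functions by bounded functions with no low-degree part. They then rename variables to prove statistical query lower bounds for agnostic learning. Section 6.2 follows the same outline. It needs, in addition, a pointwise bound on the low-degree correction on each of the middle slices.

### 1.6 AI Methodology

This paper, including its proofs, was produced by an AI system (Claude). The proofs have not been refereed or machine-checked.

## 2 Technical Overview

Throughout this overview $\varepsilon$ is a constant.

### 2.1 Upper bounds

With $O(\sqrt n\log n)$ bits, a tester can loop over the Fourier coefficients of degree $O(\sqrt n)$ and estimate each one. This gives it access to a function $u$ that is close to the input whenever the input is monotone. The error is a small constant rather than $1/\mathrm{poly}(n)$, so counting the violated edges of $u$ does not help. We must approximate the distance from $u$ to monotonicity. Moreover, the tester cannot store an arbitrary point, although it can name any point within distance $O(\sqrt n)$ of a hard-coded one.

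We approximate the distance by the value of the concave program
$$\max_{G:\{0,1\}^n\to[-1,1]}\ \langle u,G\rangle-\mathcal E(G),$$
where $\mathcal E$ is a quadratic penalty on decreasing edges. The gradient is $O(n)$-Lipschitz, so an accelerated method needs only $O(\sqrt n)$ iterations. Each iteration updates a point using its $n$ neighbors.

One value of the last iterate can therefore be computed by a recursion of depth $O(\sqrt n)$. Each level holds one coordinate and a few $O(\log n)$-bit numbers, which gives the claimed space.

### 2.2 Lower bounds

In the lower bound of [CCPPS26], the $2^{\sqrt n}$ terms of a Talagrand DNF are fixed in advance, so a tester can name a term with $\sqrt n$ bits. To gain a logarithm we hide the terms by a random permutation of the coordinates.

A permutation hides only the high-degree part of a function. We therefore construct a monotone $f$ and a real-valued $m$ that is uniformly close to zero, such that $f$ and $m$ have *exactly* the same moments up to degree $d=\Omega(\sqrt n)$ on each middle slice. Then $f-m$ lies in representations of the symmetric group of dimension $n^{\Omega(d)}$. After permuting, its correlation with any fixed function is $n^{-\Omega(d)}$. Rounding $m$ at random gives a function that is far from monotone.

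This makes transition probabilities close additively, whereas the model requires multiplicative closeness. The pointwise bound on $m$ closes this gap. It forces the permuted $f$ to take both values often on any fixed large subset of the middle slices, and this bounds the relevant transition probabilities from below.

## 3 Preliminaries

Boolean functions map $\{0,1\}^n$ to $\{\pm1\}$, and $n$ is assumed sufficiently large. We write $\log$ for the base 2 logarithm and use bold symbols for random objects. Inner products and norms are taken under the uniform probability measure on the domain, which is shown as a subscript when needed.

We write $\mathrm{dist}(f,g)=\Pr_{\boldsymbol x}[f(\boldsymbol x)\ne g(\boldsymbol x)]$. A function is $\varepsilon$-far from $\mathcal P$ if its distance from every member of $\mathcal P$ is at least $\varepsilon$. The set of monotone Boolean functions is $\mathsf{Mon}$. A $k$-junta is a function of at most $k$ coordinates.

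The map $\mathrm{clip}$ sends a real number to the nearest point of $[-1,1]$, and $\mathrm{sgn}(0)=1$. For Boolean $f$ and real-valued $G$,
$$\mathrm{dist}(f,\mathrm{sgn}\,G)\le\|f-G\|_2^2.\tag{1}$$

**Background on Fourier analysis.** Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=\langle f,\chi_S\rangle$. Let $\mathrm T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S$, and let $f^{\le d}$ be the part of $f$ of degree at most $d$.

**Fact 1** ([O'D14, Theorem 2.33]). Every $f\in\mathsf{Mon}$ satisfies $\sum_S|S|\hat f(S)^2\le\sqrt n$.

**Directed energy.** For $G:\{0,1\}^n\to\mathbb R$ define
$$L_iG(x):=(-1)^{x_i}\max\Big\{0,\frac{G(x^{i\to0})-G(x^{i\to1})}2\Big\},\qquad \mathcal E(G):=\sum_{i=1}^n\|L_iG\|_2^2 .$$
Subtracting $L_iG$ from $G$ averages the two values on each decreasing edge in direction $i$. This is the Euclidean projection onto the convex cone of functions that are nondecreasing in direction $i$. So $\|L_iG\|_2^2$ is the squared distance to a closed convex set. It is therefore convex with gradient $2L_iG$, and $L_i$ is 1-Lipschitz. Hence $\mathcal E$ is convex, and $\nabla\mathcal E=2\sum_iL_i$ is $2n$-Lipschitz in $\|\cdot\|_2$.

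**Fact 2** (Directed Poincaré inequality [FF25, Theorem 1.10]). For every $G:\{0,1\}^n\to\mathbb R$ there is a monotone $G':\{0,1\}^n\to\mathbb R$ with $\|G-G'\|_2^2\le\mathcal E(G)$.

**Slices.** Let $B_\ell=\{x:|x|=\ell\}$. For a permutation $\pi\in S_n$, let $v^\pi$ be the function $v$ with its input coordinates permuted by $\pi$.

**Fact 3.** There is an absolute constant $K\ge e$ such that the following hold whenever $n/4\le\ell\le3n/4$.

1. The real functions on $B_\ell$ form an orthogonal sum $\bigoplus_{j=0}^{\min(\ell,n-\ell)}V_j$ of pairwise inequivalent, absolutely irreducible representations of $S_n$, with $\dim V_j=\binom nj-\binom n{j-1}$. Write $v^{=j}$ for the component of $v$ in $V_j$. By Schur orthogonality, for uniform $\boldsymbol\pi\in S_n$,
$$\mathbf E\,\langle\psi^{\boldsymbol\pi},v\rangle^2=\sum_j\frac{\|\psi^{=j}\|_2^2\,\|v^{=j}\|_2^2}{\dim V_j}.$$
2. There is a symmetric Markov operator $P$ on $B_\ell$ that acts on each $V_j$ as a scalar in $[K^{-j},1]$, and satisfies $\|Pv\|_2\le\|v\|_{4/3}$ and $\|Pv\|_4\le\|v\|_2$ for all $v$.

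Item 1 is classical; see [Dia88]. Item 2 is hypercontractivity of the random transposition walk [LY98, DS96], as recorded in [FI18, Section 2]. Its two inequalities are dual to each other. On a slice, $v^{\le d}$ denotes the projection of $v$ onto $V_{\le d}:=V_0\oplus\dots\oplus V_d$.

**Fact 4** ([Han66]). $|\mathsf{Mon}|\le3^{\binom n{\lfloor n/2\rfloor}}\le 3^{2^n/\sqrt n}$.

## 4 The Bounded-Memory Model

### 4.1 Memory-bounded testers

**Definition 5** ([CCPPS26]). An $M$-state tester $\mathcal A$ has states $1,\dots,M$, each marked as accepting or rejecting, and starts in state 1. In state $s$ it queries $x$ with probability $\mathcal Q_s(x)$. On receiving the answer $b$, it moves to $s'$ with probability $\mathcal M_s(x,b,s')$. Put $\delta_{s,s'}(x,b):=\mathcal Q_s(x)\mathcal M_s(x,b,s')$. On input $f$ the states form a Markov chain with transition probabilities
$$\mathcal A_f(s,s')=\sum_x\delta_{s,s'}(x,f(x)).$$
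The acceptance probability is the limit, as $t\to\infty$, of the expected fraction of the first $t$ steps spent in accepting states. We call $\mathcal A$ an *$\varepsilon$-tester* for $\mathcal P$ if this is at least $2/3$ on $\mathcal P$ and at most $1/3$ on functions that are $\varepsilon$-far from $\mathcal P$. Its space is $\lceil\log M\rceil$.

An *$(\varepsilon_1,\varepsilon_2)$-tolerant tester* is an $\varepsilon_2$-tester whose acceptance probability is at least $2/3$ on every function within distance $\varepsilon_1$ of $\mathcal P$.

The model is nonuniform. Tables that do not depend on $f$ can be hard-coded, and any function of the current state is available at no cost. A procedure that halts is a tester whose final states are absorbing.

### 4.2 A Markov chain result for lower bounds

**Fact 6** ([CCPPS26, Corollary 11]). Let $\mathcal A$ have $M$ states, let $f\in\mathcal P$, and let $g$ be $\varepsilon$-far from $\mathcal P$. Suppose that for all $s,s'$,
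$$\Big(1+\frac1{10M}\Big)^{-1}\mathcal A_f(s,s')\le\mathcal A_g(s,s')\le\Big(1+\frac1{10M}\Big)\mathcal A_f(s,s').$$
Then $\mathcal A$ is not an $\varepsilon$-tester for $\mathcal P$.

## 5 Upper Bounds

### 5.1 Space upper bound for monotonicity

**Theorem 7.** For every $0<\varepsilon<1/2$, monotonicity has an $\varepsilon$-tester that uses $O(\Lambda(n,\varepsilon))$ bits.

If $\varepsilon<1/\sqrt n$, the tester inspects every edge in turn using $O(n)$ bits. From now on assume $\varepsilon\ge1/\sqrt n$.

Let $\mathcal K$ be the set of functions $\{0,1\}^n\to[-1,1]$. For $u\in\mathcal K$ and $\lambda\ge1$ define
$$\mathrm{cor}(u):=\max_{g\in\mathsf{Mon}}\langle u,g\rangle,\qquad \mathrm{val}_\lambda(u):=\max_{G\in\mathcal K}\big(\langle u,G\rangle-\lambda\mathcal E(G)\big).$$
For Boolean $u$ we have $\mathrm{cor}(u)=1-2\,\mathrm{dist}(u,\mathsf{Mon})$. Let $\eta:=n^{-5}$ and $\Gamma:=\eta\mathbb Z\cap[-1,1]$. The tester is built on the following estimator, which we construct in Section 5.1.1.

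**Proposition 8.** Fix integers $1\le d\le n$ and $1\le\lambda\le n$, reals $\rho\in(0,1]$ and $\alpha\in[1/n,1]$, and a map $\varphi:\mathbb R\to\Gamma$. Let $D:=\sum_{j\le d}\binom nj$. There is a halting procedure that uses
$$O\big(\log D+\sqrt{\lambda n/\alpha}\,\log n\big)$$
bits and outputs two numbers $\nu,v$ with the following guarantee. For every Boolean input $f$, with probability at least $0.98$ there is a polynomial $h$ of degree at most $d$ such that
$$\|h-(\mathrm T_\rho f)^{\le d}\|_2\le n^{-2},\qquad \nu=\|h\|_2^2,\qquad |v-\mathrm{val}_\lambda(\varphi\circ h)|\le2\alpha .$$

**Algorithm 1** (monotonicity tester)

1. Run Proposition 8 with $d=\min\{n,\lceil200\sqrt n/\varepsilon\rceil\}$, $\rho=\lambda=1$, $\alpha=\varepsilon/100$ and $\varphi=\mathrm{sgn}$.
2. Accept if $\nu\ge1-\varepsilon/100$ and $v\ge1-\varepsilon/10$. Otherwise reject.

We first relate the value of the program to the distance to monotonicity.

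**Lemma 9.** For every $u\in\mathcal K$,
$$\mathrm{cor}(u)\le\mathrm{val}_\lambda(u)\le\mathrm{cor}(u)+\frac1{4\lambda}.$$
If $u$ is Boolean, then also $\mathrm{val}_1(u)\le1-\frac14\mathrm{dist}(u,\mathsf{Mon})$.

*Proof.* The first inequality holds because monotone functions have zero energy.

Given $G\in\mathcal K$, take $G'$ from Fact 2. Clipping $G'$ keeps it monotone and does not increase its distance from $G$, so we may assume $G'\in\mathcal K$. Then $G'$ is the average of the monotone Boolean functions $\mathrm{sgn}(G'-t)$ over $t\in[-1,1]$, and so $\langle u,G'\rangle\le\mathrm{cor}(u)$. By Cauchy–Schwarz,
$$\langle u,G\rangle-\lambda\mathcal E(G)\le\mathrm{cor}(u)+\sqrt{\mathcal E(G)}-\lambda\mathcal E(G)\le\mathrm{cor}(u)+\frac1{4\lambda}.$$

If $u$ is Boolean then $\|u-G\|_2^2\le2(1-\langle u,G\rangle)$. By (1),
$$\mathrm{dist}(u,\mathsf{Mon})\le\|u-G'\|_2^2\le2\|u-G\|_2^2+2\mathcal E(G)\le4\big(1-\langle u,G\rangle+\mathcal E(G)\big).$$
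Minimizing the right side over $G$ gives the last claim. ∎

**Correctness of the algorithm.** Condition on the event in Proposition 8. Let $u=\mathrm{sgn}\,h$ and $\omega=\sum_{|S|>d}\hat f(S)^2$. Parseval's identity and (1) give
$$|\nu-(1-\omega)|\le3n^{-2},\qquad \mathrm{dist}(f,u)\le\|f-h\|_2^2\le\omega+n^{-4}.$$

*Completeness.* If $f$ is monotone, then $\omega\le\varepsilon/200$, either by Fact 1 or because $d=n$. So $\nu\ge1-\varepsilon/100$ and $\mathrm{dist}(u,\mathsf{Mon})\le\varepsilon/100$. Lemma 9 gives $v\ge1-\varepsilon/50-2\alpha\ge1-\varepsilon/10$, and the algorithm accepts.

*Soundness.* Suppose that $f$ is $\varepsilon$-far from monotone and $\nu\ge1-\varepsilon/100$. Then $\mathrm{dist}(f,u)\le\varepsilon/50$, so $\mathrm{dist}(u,\mathsf{Mon})\ge0.98\varepsilon$. Lemma 9 gives $v\le1-0.245\varepsilon+2\alpha<1-\varepsilon/10$, and the algorithm rejects.

*Space.* Since $\sqrt n/\varepsilon\le d\le201\sqrt n/\varepsilon$, we have $\log D\le d\log(en/d)=O(\Lambda(n,\varepsilon))$. The remaining term is $O(\sqrt{n/\varepsilon}\,\log n)$. This is also $O(\Lambda(n,\varepsilon))$, because
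$$\log n=2\log(\varepsilon\sqrt n)+2\log(1/\varepsilon)=O\big(\varepsilon^{-1/2}\log(2\varepsilon\sqrt n)\big).$$
This proves Theorem 7, given Proposition 8. ∎

#### 5.1.1 Implementing the estimator in small space

**The iteration.** Fix $u:\{0,1\}^n\to\Gamma$ and set
$$\Phi(G):=\lambda\mathcal E(G)-\langle u,G\rangle,\qquad\beta:=2\lambda n,\qquad T:=\big\lceil\sqrt{4\beta/\alpha}\,\big\rceil,\qquad\theta_t:=\frac2{t+2}.$$
The function $\Phi$ is convex, and its gradient $\nabla\Phi(G)=2\lambda\sum_iL_iG-u$ is $\beta$-Lipschitz. Let $[\,\cdot\,]_\eta$ denote pointwise rounding toward zero to a multiple of $\eta$. Starting from $X_0=Z_0=0$, define functions in $\mathcal K$ by
$$\begin{aligned}
Y_t&=(1-\theta_t)X_t+\theta_tZ_t, & Z'_t&=\mathrm{clip}\Big(Z_t-\frac{\nabla\Phi(Y_t)}{\beta\theta_t}\Big),\\
X'_t&=(1-\theta_t)X_t+\theta_tZ'_t, & (X_{t+1},Z_{t+1})&=\big([X'_t]_\eta,[Z'_t]_\eta\big).
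\end{aligned}\tag{2}$$

**Lemma 10.** $\Phi(X_T)\le\min_{G\in\mathcal K}\Phi(G)+\alpha$.

This is the standard analysis of the accelerated method with rounding errors added. The proof is in Appendix A.

Define the *score* of a point $x$ by
$$\sigma_u(x):=u(x)X_T(x)-\lambda\sum_i\big(L_iX_T(x)\big)^2 .$$
It is a multiple of $\eta^2/4$ and has magnitude at most $\beta$. Its mean is $-\Phi(X_T)$, so Lemma 10 gives
$$\big|\mathbf E_{\boldsymbol x}[\sigma_u(\boldsymbol x)]-\mathrm{val}_\lambda(u)\big|\le\alpha.\tag{3}$$

**Lemma 11.** Given read-only access to $x$, the score $\sigma_u(x)$ can be computed exactly with $O(T\log n)$ bits and $n^{O(T)}$ requests for values of $u$. Each requested point is determined by $x$ and the current memory contents.

*Proof.* We define a recursive routine $\mathrm{Eval}(t,y)$ that returns $(X_t(y),Z_t(y))\in\Gamma^2$. For $t=0$ it returns $(0,0)$. The call $\mathrm{Eval}(t+1,y)$ proceeds as follows.

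1. Call $\mathrm{Eval}(t,y)$ and store the result.
2. For $i=1,\dots,n$, call $\mathrm{Eval}(t,y^{\oplus i})$, compute $L_iY_t(y)$, and add it to a running sum. Here $y^{\oplus i}$ is $y$ with bit $i$ flipped.
3. Request $u(y)$ and return the pair prescribed by (2).

The running sum is a multiple of $\eta/(2t+4)$ of magnitude at most $n$, and $t<T=O(n^{3/2})$. So a stack frame needs $O(\log n)$ bits for the stored pair, the sum, the index $i$ and its control state.

To compute the score, call $\mathrm{Eval}(T,\cdot)$ at $x$ and at each neighbor of $x$, and request $u(x)$. This uses one more frame. No frame stores its point $y$, because $y$ is obtained from $x$ by flipping the coordinates indicated on the stack. The stack has $O(T)$ frames, and each frame makes at most $n+1$ calls. ∎

*Proof of Proposition 8.* We construct a polynomial $h$ that can be evaluated repeatably without being stored. We then average the score of $\varphi\circ h$ over a hard-coded list of points.

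*The polynomial.* Let $R=D^3$ and $J=100D$, and let $c_S=\rho^{|S|}\hat f(S)$ for $|S|\le d$. The procedure begins by drawing and storing a uniform $\boldsymbol j\in\{0,\dots,J-1\}$. Define
$$\tilde c_S:=\frac{\lfloor Rc_S+\boldsymbol j/J\rfloor}R,\qquad h:=\sum_{|S|\le d}\tilde c_S\chi_S,\qquad u:=\varphi\circ h .$$
Since $D>n$, we have $\|h-(\mathrm T_\rho f)^{\le d}\|_2\le\sqrt D/R\le n^{-2}$. Each $R\tilde c_S$ is an integer in $[-R,R]$. So $u$ belongs to a family $\mathcal U$ of at most $(2R+1)^D$ functions, and $\mathcal U$ does not depend on $f$.

*The hard-coded list.* By Hoeffding's inequality and a union bound over $\mathcal U$, there is a list $H$ of $O(\beta^2\alpha^{-2}D\log R)=D^{O(1)}$ points such that
$$\Big|\frac1{|H|}\sum_{x\in H}\sigma_{u'}(x)-\mathbf E_{\boldsymbol x}[\sigma_{u'}(\boldsymbol x)]\Big|\le\alpha\qquad\text{for every }u'\in\mathcal U.\tag{4}$$

*The computation.* Suppose for now that $\tilde c_S$ is available on request. One loop over the sets $S$ computes $\nu=\sum_S\tilde c_S^2$. If $y$ is determined by the current state, a similar loop computes the integer $Rh(y)$ and hence $u(y)$. Each loop uses $O(\log D)$ bits.

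The procedure steps through $H$, storing only a position in the list and a running sum. It computes each score by Lemma 11 and outputs the average $v$. By (3) and (4), $|v-\mathrm{val}_\lambda(u)|\le2\alpha$. The space used is $O(\log D+T\log n)$. The number of coefficient requests is bounded by some $Q=D^{O(1)}n^{O(T)}$, regardless of the answers.

*Supplying the coefficients.* Call $j$ *safe* if, for every $|S|\le d$, the number $Rc_S+j/J$ is at distance at least $1/(2J)$ from the integers. Each $S$ rules out at most one value of $j$. So $\boldsymbol j$ is safe with probability at least $0.99$.

To answer a request for $\tilde c_S$, average $f(\boldsymbol x)\chi_S(\boldsymbol x)$ over $\lceil8J^2R^2\ln(200Q)\rceil$ fresh uniform queries. Use this average in place of $\hat f(S)$ in the definition of $\tilde c_S$. Only a counter and a running sum are stored, which takes $O(\log D+\log\log Q)$ bits.

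By Hoeffding's inequality, the average has error less than $1/(2JR)$ except with probability $1/(100Q)$. When this holds and $\boldsymbol j$ is safe, the answer is exactly $\tilde c_S$. Hence all requests are answered exactly with probability at least $0.98$. Every answer is a multiple of $1/R$ in $[-1,1]$, so the space bound holds on every run. ∎

### 5.2 Space upper bound for tolerant testing

**Theorem 12.** For $1/\sqrt n\le\xi\le1/2$, there is a halting procedure that uses $O\big(\frac{\sqrt n}\xi\log\frac2\xi\,\log n\big)$ bits and, with probability at least $0.98$, estimates $\mathrm{dist}(f,\mathsf{Mon})$ to within $\pm\xi$. In particular, for fixed $\varepsilon_1<\varepsilon_2$, tolerant testing takes $O(\sqrt n\log n)$ bits.

*Proof.* Apply Proposition 8 with $\varphi(z)=[\mathrm{clip}(z)]_\eta$ and
$$\rho=1-\frac\xi{4\sqrt n},\qquad d=\min\Big\{n,\Big\lceil\frac{4\sqrt n}\xi\ln\frac4\xi\Big\rceil\Big\},\qquad\lambda=\lceil1/\xi\rceil,\qquad\alpha=\frac\xi4 .$$
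Output $(1-v)/2$. The space bound follows from $\log D=O(d\log n)$.

Condition on the event in Proposition 8 and let $u=\varphi\circ h$. There are three sources of error.

- By Lemma 9, $|v-\mathrm{cor}(u)|\le2\alpha+1/(4\lambda)\le3\xi/4$.
- Truncating $\mathrm T_\rho f$ at degree $d$ changes it by at most $\xi/4$ in $\|\cdot\|_2$, since either $d=n$ or $\rho^d\le\xi/4$. As $\mathrm T_\rho f\in\mathcal K$, we get $\|u-\mathrm T_\rho f\|_2\le\xi/4+n^{-2}+\eta\le\xi/2$. So $|\mathrm{cor}(u)-\mathrm{cor}(\mathrm T_\rho f)|\le\xi/2$.
- For $g\in\mathsf{Mon}$, Fact 1 gives
$$|\langle f-\mathrm T_\rho f,g\rangle|\le\|g-\mathrm T_\rho g\|_1=1-\langle g,\mathrm T_\rho g\rangle=\sum_S(1-\rho^{|S|})\hat g(S)^2\le(1-\rho)\sqrt n=\frac\xi4 .$$
So $|\mathrm{cor}(\mathrm T_\rho f)-\mathrm{cor}(f)|\le\xi/4$.

In total $|v-\mathrm{cor}(f)|\le3\xi/2$, so the output is within $3\xi/4$ of the distance. For tolerant testing take $\xi=(\varepsilon_2-\varepsilon_1)/3$. ∎

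### 5.3 Space upper bound for $k$-juntas

**Theorem 13.** For $1\le k<n$ and every $\varepsilon>0$, $k$-juntas have an $\varepsilon$-tester that uses $O(k\log(2n/k))$ bits.

*Proof.* We use the tester of [CCPPS26, Theorem 32] with its trial counter removed. It holds a $k$-set $S$. It repeatedly queries a uniform $\boldsymbol x$, stores $(\boldsymbol x_S,f(\boldsymbol x))$, and queries a uniform $\boldsymbol y$ with $\boldsymbol y_S=\boldsymbol x_S$. When the two answers differ, it moves to the next $k$-set. After the last set it enters an absorbing state, which is its only rejecting state.

On a $k$-junta this state is never reached. On any other function it is reached with probability 1. The number of states is $O\big(2^k\binom nk\big)$. ∎

## 6 Lower Bounds

### 6.1 A framework for monotonicity and junta lower bounds

Both lower bounds use random members of the property that, to any fixed linear statistic, resemble a function that is close to zero everywhere on a set $W$.

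**Definition 14** (Disguise). Let $W\subseteq\{0,1\}^n$, $0<\gamma\le1/2$ and $1\le\Delta\le|W|$. A *$(W,\gamma,\Delta)$-disguise* for $\mathcal P$ is a random pair $(\boldsymbol f,\boldsymbol m)$, with $\boldsymbol f\in\mathcal P$ and $\boldsymbol m:W\to[-\gamma,\gamma]$, such that every fixed $v:W\to\mathbb R$ satisfies
$$\mathbf E\,\langle\boldsymbol f-\boldsymbol m,v\rangle_W^2\le\frac{\langle v,v\rangle_W}\Delta .$$

**Theorem 15.** Let $\mathcal P$ have a $(W,\gamma,\Delta)$-disguise, and let $N=|W|$. Suppose that, with probability at least $3/4$, a uniformly random $\boldsymbol r:W\to\{\pm1\}$ disagrees with every member of $\mathcal P$ on at least $\varepsilon2^n+6\gamma N$ points of $W$. Then every $\varepsilon$-tester for $\mathcal P$ has more than $(\gamma\Delta)^{1/6}/10$ states.

The proof extends the heavy/light argument for parities in [CCPPS26, Section 6.4].

*Proof.* Let $\mathcal A$ have $M$ states, where $10^6M^6\le\gamma\Delta$. We will find $f$ and $g$ to which Fact 6 applies.

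*Heavy and light points.* Let $t:=\lceil\gamma N/(4M^2)\rceil$. Since $\gamma N\ge\gamma\Delta\ge4M^2$, we have $t\le\gamma N/(2M^2)$. For each of the $2M^2$ triples $(s,s',b)$, mark $t$ points of $W$ at which $\delta_{s,s'}(\cdot,b)$ is largest. Let $\mathcal H$ be the set of all marked points and let $\mathcal L:=W\setminus\mathcal H$. These sets do not depend on the input, and $|\mathcal H|\le\gamma N$.

Draw $(\boldsymbol f,\boldsymbol m)$. Let $\boldsymbol g$ agree with $\boldsymbol f$ outside $\mathcal L$. For each $x\in\mathcal L$, independently choose $\boldsymbol g(x)\in\{\pm1\}$ with mean $\boldsymbol m(x)$.

*The function $\boldsymbol g$ is far from $\mathcal P$.* Given $(\boldsymbol f,\boldsymbol m)$, couple $\boldsymbol g$ point by point with a uniform $\boldsymbol r:W\to\{\pm1\}$, so that they differ at each $x\in\mathcal L$ with probability $|\boldsymbol m(x)|/2\le\gamma/2$. Counting $\mathcal H$ as well, they differ on at most $3\gamma N/2$ points of $W$ in expectation. By Markov's inequality, they differ on at most $6\gamma N$ points with probability at least $3/4$. Together with the hypothesis on $\boldsymbol r$, this shows that $\boldsymbol g$ is $\varepsilon$-far from $\mathcal P$ with probability at least $1/2$.

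*The transitions are close.* Fix a triple $(s,s',b)$. Write $w(x)=\delta_{s,s'}(x,b)$ and
$$w[f]:=\sum_xw(x)\,\frac{1+bf(x)}2 .$$
Then $\mathcal A_f(s,s')$ is the sum of $w[f]$ over the two values of $b$.

Let $\tau$ be the $t$-th largest value of $w$ on $W$, counted with multiplicity. If $\tau=0$, then $w$ vanishes on $\mathcal L$ and $w[\boldsymbol g]=w[\boldsymbol f]$. Otherwise put $\bar w:=\min\{w,\tau\}$ and $Z:=\sum_{x\in W}\bar w(x)$. Then $\bar w=w$ on $\mathcal L$ and $Z\ge t\tau>0$. Consequently
$$\sum_{x\in W}\bar w(x)^2\le\tau Z\le Z^2/t .$$
Consider the three sums
$$\sum_{W}\bar w\,(\boldsymbol f-\boldsymbol m),\qquad\sum_{\mathcal L}w\,(\boldsymbol f-\boldsymbol m),\qquad\sum_{\mathcal L}w\,(\boldsymbol g-\boldsymbol m).\tag{5}$$
By Definition 14, the first two have second moment at most $\frac N\Delta\cdot\frac{Z^2}t$. Given $(\boldsymbol f,\boldsymbol m)$, the terms of the third are independent with mean zero, so its second moment is at most $Z^2/t$. Since $\Delta\le N$, all three second moments are at most $4M^2Z^2/(\gamma\Delta)$.

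Apply Markov's inequality to the squares, and take a union bound over at most $6M^2$ sums. Except with probability
$$6M^2\cdot\frac{4M^2}{\gamma\Delta}\cdot(100M)^2\le0.24,$$
every triple with $\tau>0$ has all three sums in (5) bounded in magnitude by its own $Z/(100M)$.

Suppose this event holds. The bound on the first sum, together with $|\boldsymbol m|\le1/2$, gives
$$w[\boldsymbol f]\ge\frac12\sum_W\bar w\,(1+b\boldsymbol f)\ge\frac Z2\Big(1-\frac12-\frac1{100}\Big)\ge\frac Z5 .$$
The bounds on the other two sums give
$$\big|w[\boldsymbol g]-w[\boldsymbol f]\big|=\frac12\Big|\sum_{\mathcal L}w\,(\boldsymbol g-\boldsymbol f)\Big|\le\frac Z{100M}\le\frac{w[\boldsymbol f]}{20M}.$$
Summing over $b$, we get $|\mathcal A_{\boldsymbol g}(s,s')-\mathcal A_{\boldsymbol f}(s,s')|\le\mathcal A_{\boldsymbol f}(s,s')/(20M)$ for all $s,s'$. This implies the condition in Fact 6, because $1-\frac1{20M}\ge(1+\frac1{10M})^{-1}$.

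With probability at least $1/2-0.24>0$, this condition holds and $\boldsymbol g$ is $\varepsilon$-far from $\mathcal P$. So $\mathcal A$ is not an $\varepsilon$-tester. ∎

### 6.2 Space lower bound for monotonicity

**Theorem 16.** Fix $0<\varepsilon_0<1/2$. For every $0<\varepsilon\le\varepsilon_0$, any $\varepsilon$-tester for monotonicity uses $\Omega(\Lambda(n,\varepsilon))$ bits. The implied constant depends only on $\varepsilon_0$.

**Parameter choices.** Let $\gamma:=(1/2-\varepsilon_0)/8$. We may assume $\varepsilon\ge\gamma^{-2}/\sqrt n$. Indeed, the bound at this value of $\varepsilon$ is $\Omega(n)$, it carries over to every smaller $\varepsilon$, and $\Lambda\le2n$ always. With $K$ as in Fact 3, set
$$a:=\frac{6\varepsilon\sqrt n}{\gamma^2},\qquad k:=\Big\lfloor\frac{\gamma n}{8a}\Big\rfloor=\Big\lfloor\frac{\gamma^3\sqrt n}{48\,\varepsilon}\Big\rfloor,\qquad d:=\Big\lfloor\frac k{84\ln K}\Big\rfloor,$$
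$$I:=\{\ell\in\mathbb Z:|\ell-n/2|\le a\},\qquad W:=\bigcup_{\ell\in I}B_\ell,\qquad N:=|W| .$$
Then $6\le a=O(\sqrt n)$ and $k\le n/48$, so $a+k\le n/4$ for large $n$. Both $k$ and $d$ are $\Theta(\sqrt n/\varepsilon)$, and in particular are $\Omega(\sqrt n)$.

The theorem follows from three statements.

**Claim 17.** With probability $1-o(1)$, a uniform $\boldsymbol r:W\to\{\pm1\}$ disagrees with every monotone function on at least $\varepsilon2^n+6\gamma N$ points of $W$.

**Lemma 18.** There are $f\in\mathsf{Mon}$ and $m:W\to[-\gamma,\gamma]$ such that, for every $\ell\in I$, the restriction of $f-m$ to $B_\ell$ is orthogonal to $V_{\le d}$.

**Lemma 19.** Let $\psi:W\to[-2,2]$ be orthogonal to $V_{\le d}$ on $B_\ell$ for every $\ell\in I$. For uniform $\boldsymbol\pi\in S_n$ and every $v:W\to\mathbb R$,
$$\mathbf E\,\langle\psi^{\boldsymbol\pi},v\rangle_W^2\le4n\binom nd^{-1}\langle v,v\rangle_W .$$

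*Proof of Theorem 16.* Take $f$ and $m$ from Lemma 18. Permuting coordinates preserves both $W$ and monotonicity. So by Lemma 19, $(f^{\boldsymbol\pi},m^{\boldsymbol\pi})$ is a $(W,\gamma,\Delta)$-disguise for $\mathsf{Mon}$ with $\Delta=\binom nd/(4n)$. Here $\Delta\le N$ because $W$ contains a middle slice.

By Claim 17, Theorem 15 applies. Every $\varepsilon$-tester therefore uses at least
$$\tfrac16\,d\log(n/d)-O(\log n)$$
bits. Since $d=\Omega(\sqrt n/\varepsilon)$ and $n/d\ge2\varepsilon\sqrt n$, this is $\Omega(\Lambda(n,\varepsilon))$. ∎

#### 6.2.1 Proof of Claim 17

We first show that
$$N\ge\frac{\varepsilon}{\varepsilon_0+\gamma}\,2^n.\tag{6}$$
Let $a_0=\sqrt n/\gamma$. By Chebyshev's inequality, the slices with $|\ell-n/2|\le a_0$ have total measure at least $1-\gamma^2/4$. This exceeds both $1/2$ and $\varepsilon_0/(\varepsilon_0+\gamma)$, which proves (6) when $a\ge a_0$.

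Now suppose $a<a_0$. There are at most $3a_0$ such slices, and $W$ consists of the $|I|\ge a$ largest among them. So $N/2^n\ge a/(6a_0)=\varepsilon/\gamma$, and (6) holds again.

In particular $\gamma^2N\ge\gamma^2\varepsilon2^n\ge2^n/\sqrt n$. By Hoeffding's inequality and Fact 4, the probability that $\boldsymbol r$ disagrees with some monotone function on fewer than $(1/2-\gamma)N$ points is at most
$$3^{2^n/\sqrt n}e^{-2\gamma^2N}\le(3/e^2)^{2^n/\sqrt n}=o(1).$$
Finally, (6) gives $(1/2-\gamma)N=(\varepsilon_0+\gamma)N+6\gamma N\ge\varepsilon2^n+6\gamma N$. ∎

#### 6.2.2 Proof of Lemma 18

**The random function.** Let $\boldsymbol S_1,\boldsymbol S_2,\dots$ be independent uniform $k$-subsets of $\{1,\dots,n\}$. Say that a set $S$ *decides* $x$ if $x$ is constant on $S$. Since $k\le n/2$, almost surely every $x$ is decided by some $\boldsymbol S_i$. Let $\boldsymbol f(x)=1$ if $x$ is all ones on the first set that decides it, and let $\boldsymbol f(x)=-1$ otherwise.

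This function is monotone. Suppose that $x\preceq y$, that $\boldsymbol f(x)=1$, and that $\boldsymbol S_i$ is the first set deciding $x$. Then $y$ is all ones on $\boldsymbol S_i$. It is not all zeros on any earlier set, because $x$ would then be too. Hence $\boldsymbol f(y)=1$.

**Its mean on a slice.** Fix $\ell\in I$ and put
$$p=\binom\ell k\Big/\binom nk,\qquad q=\binom{n-\ell}k\Big/\binom nk,\qquad\kappa=p+q\le2(3/4)^k .$$
Every $x\in B_\ell$ has $\mathbf E[\boldsymbol f(x)]=\mu_\ell$, where $\mu_\ell:=(p-q)/\kappa=\tanh\big(\tfrac12\ln(p/q)\big)$. If $\ell\ge n/2$, then $a+k\le n/4$ gives
$$1\le\frac pq=\prod_{i=0}^{k-1}\Big(1+\frac{2\ell-n}{n-\ell-i}\Big)\le e^{8ak/n}\le e^\gamma .$$
The case $\ell<n/2$ is symmetric. Thus $|\mu_\ell|\le\gamma/2$. Let $\boldsymbol F_\ell$ be the restriction of $\boldsymbol f-\mu_\ell$ to $B_\ell$.

**Its covariances.** For $x,y\in B_\ell$, let $\zeta(x,y)\le\kappa$ be the probability that a uniform $k$-set decides both points. We claim that
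$$\mathbf E[\boldsymbol F_\ell(x)\boldsymbol F_\ell(y)]\le4\zeta(x,y)/\kappa.\tag{7}$$
Reveal the sets up to and including the first one that decides at least one of $x,y$. It decides both with probability $\zeta/(2\kappa-\zeta)\le\zeta/\kappa$, and in that case the product is at most 4. Otherwise one factor is now fixed. The other factor is determined by the unrevealed sets and has conditional mean zero. This proves (7).

**Its low-degree part.** Let $P$ be the operator in Fact 3. Let $\boldsymbol x$ be uniform in $B_\ell$, and let $\boldsymbol y$ be obtained from $\boldsymbol x$ by two steps of $P$. Then $\|Pv\|_2^2=\mathbf E[v(\boldsymbol x)v(\boldsymbol y)]$ for every $v$.

For a $k$-set $S$, let $A_S$ be the set of points of $B_\ell$ that $S$ decides. By symmetry, $A_S$ has measure $\kappa$ in $B_\ell$. By (7) and Fact 3,
$$\mathbf E\|P\boldsymbol F_\ell\|_2^2\le\frac4\kappa\,\mathbf E[\zeta(\boldsymbol x,\boldsymbol y)]=\frac4\kappa\,\mathbf E_{\boldsymbol S}\|P\mathbb 1_{A_{\boldsymbol S}}\|_2^2\le\frac4\kappa\,\kappa^{3/2}\le6e^{-k/7}.$$
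The last step uses $\frac12\ln\frac43>\frac17$.

The eigenvalues of $P$ on $V_{\le d}$ are at least $K^{-d}$, so $\|\boldsymbol F_\ell^{\le d}\|_2\le K^d\|P\boldsymbol F_\ell\|_2$. Our choice of $d$ gives $K^{6d}\le e^{k/14}$. Since $k=\Omega(\sqrt n)$, for large $n$ we have
$$\mathbf E\sum_{\ell\in I}K^{4d}\|\boldsymbol F_\ell^{\le d}\|_2^2\le6nK^{6d}e^{-k/7}\le6ne^{-k/14}\le\gamma^2/4 .$$
We can therefore fix a monotone outcome $f$, with centered restrictions $F_\ell$, such that
$$K^{2d}\|F_\ell^{\le d}\|_2\le\gamma/2\qquad\text{for all }\ell\in I.\tag{8}$$

**Matching the moments exactly.** Fix $\ell\in I$ and $v\in V_{\le d}$. We can write $v=Pv'$ with $\|v'\|_2\le K^d\|v\|_2$, so Fact 3 gives $\|v\|_4\le K^d\|v\|_2$. Hölder's inequality $\|v\|_2^2\le\|v\|_1^{2/3}\|v\|_4^{4/3}$ then yields $\|v\|_2\le K^{2d}\|v\|_1$. By (8),
$$|\langle F_\ell,v\rangle|\le\|F_\ell^{\le d}\|_2\,\|v\|_2\le\frac\gamma2\,\|v\|_1 .$$

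By the Hahn–Banach theorem, the functional $v\mapsto\langle F_\ell,v\rangle$ on $V_{\le d}$ has an extension to all functions on $B_\ell$ that obeys the same bound. This extension has the form $v\mapsto\langle\phi_\ell,v\rangle$ with $\|\phi_\ell\|_\infty\le\gamma/2$.

Define $m:=\mu_\ell+\phi_\ell$ on $B_\ell$. Then $|m|\le\gamma$, and on $B_\ell$ the function $f-m=F_\ell-\phi_\ell$ is orthogonal to $V_{\le d}$. ∎

#### 6.2.3 Proof of Lemma 19

For $d<j\le n/2$ we have
$$\dim V_j=\binom nj\frac{n-2j+1}{n-j+1}\ge\frac1n\binom nd .$$
On each slice, $\psi^{=j}=0$ for $j\le d$ and $\|\psi^{=j}\|_2^2\le4$ for all $j$. So Fact 3 gives
$$\mathbf E\,\langle\psi^{\boldsymbol\pi},v\rangle_{B_\ell}^2\le4n\binom nd^{-1}\langle v,v\rangle_{B_\ell}.$$
The inner product on $W$ is the average of the inner products on its slices, with weights $|B_\ell|/N$. The lemma now follows from Jensen's inequality. ∎

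### 6.3 A space lower bound for $k$-juntas

**Theorem 20.** For $1\le k<n$ and $0<\varepsilon\le1/5$, any $\varepsilon$-tester for $k$-juntas uses $\Omega(k\log(2n/k))$ bits.

*Proof.* Let $W=\{0,1\}^n$, $\gamma=1/200$ and $\Delta=\sum_{j\le k}\binom nj$. Let $\boldsymbol S$ be uniform among the sets of size at most $k$. By Parseval's identity, $(\chi_{\boldsymbol S},0)$ is a $(W,\gamma,\Delta)$-disguise for $k$-juntas.

By Hoeffding's inequality, with probability $1-o(1)$ a uniformly random Boolean function changes value on at least $0.24\cdot2^n$ of the $2^{n-1}$ edges in every direction. A $k$-junta ignores some coordinate, so it disagrees with such a function on at least $0.24\cdot2^n\ge(\varepsilon+6\gamma)2^n$ points.

Theorem 15 now gives a lower bound of $\frac16\log\Delta-O(1)$ bits. To finish, note that $\Delta>n$ and
$$\log\Delta\ge\max\{k,\;k\log(n/k)\}\ge\tfrac12k\log(2n/k).\qquad∎$$

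## A General tools

### A.1 Accelerated descent with rounding

**Lemma 10** (restated). The iteration (2) satisfies $\Phi(X_T)\le\min_{G\in\mathcal K}\Phi(G)+\alpha$.

*Proof.* Let $G^*$ minimize $\Phi$ on $\mathcal K$. Put $e_t=\Phi(X_t)-\Phi(G^*)\ge0$ and $r_t=\|G^*-Z_t\|_2^2$. Fix $t$, write $\theta=\theta_t$, and let
$$\Psi(G):=\Phi(Y_t)+\langle\nabla\Phi(Y_t),G-Y_t\rangle .$$
By convexity, $\Psi\le\Phi$. We have $X'_t-Y_t=\theta(Z'_t-Z_t)$, and $\nabla\Phi$ is $\beta$-Lipschitz. Therefore
$$\Phi(X'_t)\le\Psi(X'_t)+\frac{\beta\theta^2}2\|Z'_t-Z_t\|_2^2=(1-\theta)\Psi(X_t)+\theta\Big(\Psi(Z'_t)+\frac{\beta\theta}2\|Z'_t-Z_t\|_2^2\Big).$$

The function $G\mapsto\Psi(G)+\frac{\beta\theta}2\|G-Z_t\|_2^2$ is $\beta\theta$-strongly convex, and $Z'_t$ minimizes it on $\mathcal K$. So the expression in large parentheses is at most $\Psi(G^*)+\frac{\beta\theta}2\big(r_t-\|G^*-Z'_t\|_2^2\big)$. It follows that
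$$\Phi(X'_t)-\Phi(G^*)\le(1-\theta)e_t+\frac{\beta\theta^2}2\big(r_t-\|G^*-Z'_t\|_2^2\big).$$

We now account for rounding. On $\mathcal K$ we have $\|\nabla\Phi\|_\infty\le2\lambda n+1\le2\beta$, so $\Phi(X_{t+1})\le\Phi(X'_t)+2\beta\eta$. All values lie in $[-1,1]$, so $r_{t+1}\le\|G^*-Z'_t\|_2^2+4\eta$. Hence
$$e_{t+1}\le(1-\theta_t)e_t+\frac{\beta\theta_t^2}2(r_t-r_{t+1})+4\beta\eta .$$

Multiply by $(t+2)^2$ and use $(t+1)(t+3)\le(t+2)^2$ to get
$$(t+1)(t+3)\,e_{t+1}\le t(t+2)\,e_t+2\beta(r_t-r_{t+1})+4\beta\eta(t+2)^2 .$$
Summing over $0\le t<T$ and using $r_0\le1$ gives
$$e_T\le\frac{2\beta}{T^2}+4\beta\eta(T+1).$$
The first term is at most $\alpha/2$ by the choice of $T$. Since $\beta\le2n^2$, $T=O(n^{3/2})$ and $\eta=n^{-5}$, the second term is $O(n^{-3/2})$. For large $n$ this is at most $1/(2n)\le\alpha/2$. ∎
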